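# The Cost of Selecting R Kernels in Hierarchical Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical multiple kernel learning selects among exponentially many kernels indexed by a directed acyclic graph, and is usually described as polynomial in the number of selected kernels. In this paper, we determine its complexity on $p$-dimensional directed grids. If the solution selects at most $R$ kernels, the optimal exponent of $p$ is exactly $\lfloor\log_2R\rfloor$ under the strong exponential time hypothesis, even when all selected coefficients have the same order of magnitude. Without any complexity assumption, we show that the known active set algorithm, and every variant whose stopping rule consists of weighted kernel sums, needs exponentially many kernels or sums on *every* data set of polynomially many distinct sign vectors. A similar bound holds for polynomial and Gaussian kernels on random inputs. We also characterize the graphs whose set of kernel weights is convex, which settles a conjecture of Bach.

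## 1 Introduction

Nonlinear variable selection can be cast as selection among kernels, with one kernel for each interaction between $p$ input variables. Since there are exponentially many interactions, Bach [1, 2] arranged them in a directed acyclic graph (DAG) and introduced a norm under which a kernel is selected together with its ancestors. The resulting method, hierarchical multiple kernel learning (HKL), comes with an active set algorithm. Its main advertised property is a running time polynomial in the number of selected kernels. This property is also central to later accounts and extensions [3, 4].

The operation count behind this claim treats every kernel of the final active set as selected. As noted in [1, Section 3.4], some kernels enter that set only so that optimality can be checked, and their number is not bounded there. Two questions thus remain: (1) Is there any algorithm whose cost is polynomial in the number $R$ of kernels in the *solution*? (2) How much does the optimality check cost, and could a better check of the same kind be cheaper?

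We answer the first question in Section 3. Under the strong exponential time hypothesis (SETH), the best possible dependence on $p$ is $p^{\lfloor\log_2R\rfloor+o(1)}$. Each doubling of the number of selected kernels therefore costs a factor $p$. If no bound on $R$ is supplied, no correct algorithm is polynomial even on the instances with $R=1$.

We answer the second question in Section 4, unconditionally. For sign inputs and geometric weights, the check requires $2^{\Omega(p)}/\mathrm{poly}(n)$ kernels or kernel sums, whatever the $n$ distinct inputs and the labels. The algorithm of [1] is thus exponential in its *best* case on such data, and other choices of kernel sums do not help.

We know of no earlier superpolynomial lower bound for HKL. For a related active set rule, Song et al. [5] show that the scores of long conjunctions decay exponentially, so that these may be missed. Fine-grained lower bounds are known for the nonconvex problem of sparse regression [6], and quadratic ones for single kernel learning [7]. Our reduction uses Williams's splitting of a formula [8] and the Chebyshev embedding of Valiant [9] and Ahle et al. [10]; see [11] for related gap problems over many lists. Here these tools are used to prescribe the exact sparsity pattern of the solution of a convex problem.

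Finally, in Section 5 we consider the conjecture of [1, Appendix A.1] that the set of kernel weights is nonconvex whenever the DAG is not a tree. It holds for grids and fails in general, and we give the exact criterion.

## 2 Hierarchical multiple kernel learning

### 2.1 Kernels and norm

We follow the notation of [1]. Each vertex $w$ of a DAG $V$ carries a feature map $\Phi_w$ and a kernel matrix $K_w$. We write $\mathrm A(w)$ and $\mathrm D(w)$ for its ancestors and descendants, both including $w$. A *hull* is a set that contains the ancestors of its elements. Given weights $d_v>0$ and observations $(x_i,y_i)$, $i=1,\dots,n$, HKL with the square loss minimizes

$$P(\beta)=\frac1{2n}\sum_{i=1}^n\big(y_i-\langle\beta,\Phi(x_i)\rangle\big)^2+\frac\lambda2\Omega(\beta)^2,\qquad \Omega(\beta)=\sum_{v\in V}d_v\|\beta_{\mathrm D(v)}\|.\tag{1}$$

Let $\Omega^*$ be the dual norm and $a_w=\sum_{v\in\mathrm A(w)}d_v$. Let $\beta_J$ be $\beta$ with the blocks outside $J$ set to zero. Comparing terms one by one gives, for every hull $J$,

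$$\sum_wd_w\|\beta_w\|\le\Omega(\beta)\le\sum_wa_w\|\beta_w\|,\qquad \Omega(\beta)\ge\Omega(\beta_J)+\sum_{w\notin J}d_w\|\beta_w\|.\tag{2}$$

**Directed grids.** Except in Section 5, $V=\{0,\dots,q\}^p$ with the coordinatewise order. We use the weights $d_v=b^{|v|}$ of [2], where $|v|=\sum_jv_j$. The integer $q\ge1$ and the rational $b\ge1$ are fixed.

The root term of $\Omega$ is the Hilbertian norm, so $\Omega^2$ is strictly convex and Eq. (1) has a unique solution. The *selected kernels* are the vertices $v$ at which this solution has $\beta_{\mathrm D(v)}\neq0$.

**Polynomial kernels.** Unless stated otherwise, we use the decomposition of $\prod_j(1+x_jx_j')^q$ from [1]. Its features are scalar:
$$\Phi_w(x)=\nu_wx^w,\qquad x^w=\prod_jx_j^{w_j},\qquad \nu_w=\prod_j\binom q{w_j}^{1/2}\in[1,q^{|w|/2}].$$

### 2.2 Optimality conditions

The *reduced problem* on a hull $J$ is Eq. (1) restricted to vectors supported on $J$. For such a vector $\beta$, put
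$$\delta=\Omega(\beta),\qquad \alpha_i=\frac{y_i-\langle\beta,\Phi(x_i)\rangle}{n\lambda},\qquad g=\sum_i\alpha_i\Phi(x_i),$$
so that $\|g_w\|^2=\alpha^\top K_w\alpha$. By the formula for the subdifferential of a squared norm, $\beta$ solves the reduced problem if and only if

$$\langle g,\beta\rangle=\delta^2\quad\text{and}\quad\langle g,\beta'\rangle\le\delta\,\Omega(\beta')\ \text{ for all }\beta'\text{ supported on }J.\tag{3}$$

## 3 Complexity in the number of selected kernels

In this section $\lambda>0$ is an arbitrary fixed rational, and all inputs and labels are rationals in $[-1,1]$. To *solve* an instance to accuracy $\varepsilon\in(0,1]$ means to compute $\min P$ within $\varepsilon$. We omit factors polynomial in the bit length of a single entry. All proofs are in the Appendix.

### 3.1 Upper bound

A hull of size at most $R$ lies in $V_R=\{w:|\mathrm A(w)|\le R\}$, the hyperbolic cross familiar from polynomial approximation [12]. A standard first-order method on this set gives the following baseline.

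**Proposition 1.** *The function $P$ can be minimized to accuracy $\varepsilon$ over vectors supported on $V_R$ in*
$$p^{\lfloor\log_2R\rfloor}\log(2p)\cdot n\,(2R)^{O(1)}\varepsilon^{-2}$$
*arithmetic operations. This solves every instance that selects at most $R$ kernels.*

### 3.2 Lower bound

We use SETH in its randomized form: for every $\kappa>0$ there is an $\ell$ such that $\ell$-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\kappa)N})$. Our main result is that the exponent in Proposition 1 cannot be lowered.

**Proposition 2.** *Assume SETH and let $R\ge4$. For all $\kappa,C>0$, no algorithm, even randomized, solves to accuracy $\varepsilon$ in time*
$$O\big(p^{\lfloor\log_2R\rfloor-\kappa}(n/\varepsilon)^C\big)$$
*all instances that select at most $R$ kernels. This remains true under the further promise that all selected coefficients are nonzero, with ratios bounded by a constant depending only on $q,b,\lambda,R$.*

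The last sentence shows that the difficulty does not come from a solution that violates the hierarchy. In our instances every ancestor of the relevant interaction has a substantial coefficient. However, its correlation with the labels is the same as that of all other products of equally many distinct variables.

The difficulty does not depend on the kernel being large either. With $\log(2/\varepsilon)$ in place of $1/\varepsilon$, the proof gives the same statement for data on which the full kernel is bounded by $e^q$.

An active set algorithm is not told $R$ and must decide when to stop. This is harder still.

**Proposition 3.** *Assume SETH. No algorithm that is correct on all instances runs in time polynomial in $p$, $n$ and $1/\varepsilon$ on the instances that select exactly one kernel.*

## 4 Conditions for global optimality

The kernel search algorithm of [1] solves the reduced problem on a growing hull $J$. Unless it reaches a preset maximal size, it stops when

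$$\max_{t\in\mathrm{sources}(J^c)}\ \sum_{w\in\mathrm D(t)}\frac{\alpha^\top K_w\alpha}{\big(\sum_{v\in\mathrm A(w)\cap\mathrm D(t)}d_v\big)^2}\le\delta^2+\varepsilon/\lambda.\tag{4}$$

We consider all stopping rules of this form. A *kernel-sum condition* for $J$ consists of vectors $c^1,\dots,c^m\in\mathbb R_+^{J^c}$ such that
$$\Omega^*(g')^2\le\max_l\sum_{w\notin J}c^l_w\|g'_w\|^2\qquad\text{for every }g'\text{ supported on }J^c.$$
It *holds* if the reduced solution satisfies
$$\max_l\sum_{w\notin J}c_w^l\,\alpha^\top K_w\alpha\le\delta^2+\varepsilon/\lambda.$$
Both $J$ and the vectors $c^l$ may be chosen after seeing the data, and the sums need not be efficiently computable. By [1, Appendix A.5], Eq. (4) is such a condition, with $m\le p|J|$.

### 4.1 Arbitrary sign inputs

**Proposition 4.** *Let $q=1$. There is a constant $C$, depending only on $b$, with the following property. Take any distinct $x_1,\dots,x_n\in\{-1,1\}^p$, any labels with $\|y\|_\infty=1$, any $\lambda>0$ and any $\varepsilon\le\min\{\lambda,1/\lambda\}$. If a kernel-sum condition holds, then*
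$$m+|J|\ \ge\ (2n)^{-C}\Big(1+\frac1{(1+b)^2}\Big)^p.$$
*In particular, kernel search cannot stop through Eq. (4) until $(p+1)|J|$ reaches this value.*

The solution itself may be very sparse. If all labels equal one, the constant predictor $1/(1+\lambda)$ has $|g_w|\le g_0=\delta$ for all $w$. By Eqs. (2) and (3) it is the global solution. One kernel is then selected, and exponentially many are visited.

Rescaling the kernel only changes $\lambda$, so normalized kernels are covered too. The restriction $\varepsilon\le1/\lambda$ is harmless, since the zero predictor is already $1/(2\lambda)$-optimal.

Information other than kernel sums does help. Suppose $b>1$ and $\lambda$ is fixed. Deleting from the solution all coefficients of depth greater than $r$ does not increase $\Omega$, and moves each prediction by at most $b^{-r}\lambda^{-1/2}$. Proposition 1, with $R=2^r$, then solves all these instances in $n\,(2p)^{O(\log(2/\varepsilon))}$ operations.

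### 4.2 General product kernels

Now let each coordinate carry the same kernels $k_0,\dots,k_q$, with possibly infinite-dimensional feature maps $\phi=(\phi_0,\dots,\phi_q)$, so that $\Phi_w(x)=\bigotimes_j\phi_{w_j}(x_j)$. Let all input coordinates be independent copies of a variable $X$. We assume:

- (a) $\phi(X)\ne0$ almost surely;
- (b) with positive probability, at least two blocks $\phi_l(X)$ are nonzero;
- (c) with positive probability, $\phi(X)$ and $\phi(X')$ are not collinear, where $X'$ is an independent copy.

The polynomial and Gaussian decompositions of [1] satisfy these assumptions whenever $X$ has a density.

**Proposition 5.** *There is $\chi>1$, independent of $n$ and $p$, such that the following holds with probability at least $1-2n^2\chi^{-p}$ over the inputs. For all labels and all $\lambda$, every kernel-sum condition that holds with $0<\varepsilon\le\lambda\delta^2$ satisfies $m+|J|\ge\chi^p/(4n)$.*

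The restriction on $\varepsilon$ says that the tolerance is at most twice the penalty term. Propositions 4 and 5 concern the certification of optimality for large $p$. They do not say that a search which is stopped early predicts poorly.

## 5 Set of kernel weights

For a general DAG, HKL learns a combination $\sum_w\zeta_wK_w$, where $\zeta$ ranges over
$$Z=\Big\{\zeta(\eta):\ \eta\ge0,\ \sum_vd_v^2\eta_v\le1\Big\},\qquad\zeta_w(\eta)^{-1}=\sum_{v\in\mathrm A(w)}\eta_v^{-1}.$$
Here $\zeta_w=0$ if $\eta$ vanishes at an ancestor of $w$. Bach [1] showed that $Z$ is convex when every vertex has at most one parent, and conjectured that it is nonconvex otherwise.

**Proposition 6.** *For any positive weights, $Z$ is convex if and only if every set $\mathrm D(v)\cap\mathrm A(w)$ is totally ordered by the ancestor relation.*

Two sources with a common child are thus a counterexample. The conjecture is true for every grid with $p\ge2$, and more generally for DAGs with a single source and no redundant edges.

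## 6 Conclusion

Under SETH, the hierarchy reduces the search for $R$ kernels to the vertices with at most $R$ ancestors, and the exponent of $p$ cannot be reduced further. Kernel sums can be evaluated in polynomial time, but exponentially many are needed to certify a solution, even on typical data. A guarantee polynomial in $R$ must therefore rest on assumptions about the data beyond the sparsity of the solution.

## A Complexity results

Throughout this section, $r=\lfloor\log_2R\rfloor$. Since $d_w\ge1$, Eq. (2) gives $\|\beta\|_1\le\Omega(\beta)$.

### A.1 Proof of Proposition 1

We have $|\mathrm A(w)|=\prod_j(w_j+1)$, so every $w\in V_R$ has at most $r$ nonzero coordinates. Hence $|V_R|\le(1+qp)^r$. On $V_R$, both $\nu_w\le q^{qr/2}$ and $a_w\le Rb^{qr}$ are $(2R)^{O(1)}$.

Since $P(0)\le1/2$, the reduced solution lies in the $\ell^1$-ball of radius $\lambda^{-1/2}$. On this ball, Eq. (2) shows that the subgradients of $P$ have $\ell^\infty$-norm at most $L=(2R)^{O(1)}$. Each coefficient occurs in at most $R$ groups, so one subgradient costs $|V_R|\,n\,(2R)^{O(1)}$ operations. Entropic mirror descent [13] reaches accuracy $\varepsilon$ on the ball in $O(\lambda^{-1}L^2\log(2|V_R|)/\varepsilon^2)$ iterations. ∎

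### A.2 From correlations to selected kernels

Let $r\ge2$ and define
$$\nu=q^r,\qquad a=(1+b)^r,\qquad c_*=\frac{3\nu(1+\lambda)}\lambda,\qquad\Delta=\frac{c_*^2}{2\lambda}.$$
Fix an integer $\Lambda\ge c_*$ with $\Lambda^2\ge8\Delta(1+\lambda a^2)$, and put $\vartheta=\min\{1,\lambda/(8\nu\Lambda)\}$. These constants depend only on $q,b,\lambda,r$.

Write $c_w=\frac1n\sum_iy_i\Phi_w(x_i)$. For now the labels need not lie in $[-1,1]$.

**Lemma 1.** *Suppose that $|\Phi_w(x_i)|\le\vartheta$ for all $i$ and all $w\neq0$, that $c_0=c_*$, and that $c_w\ge1$ for $1\le|w|<r$.*

*(i) If $|c_w|\le2\nu$ for all $w\ne0$, then the solution has support $\{0\}$, and $P(0)-\min P\le\Delta$.*

*(ii) Suppose the same bound holds except at one vertex $u\in\{0,1\}^p$ with $|u|=r$, where $\Lambda\le c_u\le2\nu\Lambda$. Then the solution has support $\mathrm A(u)$, and $P(0)-\min P\ge4\Delta$. The magnitudes of its nonzero coefficients lie between two positive constants.*

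**Proof.** Let $G$ be the empirical Gram matrix of the features. Then $G_{00}=1$, all other entries are at most $\vartheta$ in magnitude, and
$$P(0)-P(\beta)=c^\top\beta-\tfrac12\beta^\top G\beta-\tfrac\lambda2\Omega(\beta)^2.\tag{5}$$

Let $\beta$ be the solution. At $\beta$, Eq. (5) is nonnegative. Since $\|c\|_\infty\le2\nu\Lambda$, this gives $\|\beta\|_1\le\delta\le4\nu\Lambda/\lambda$. From $\lambda g=c-G\beta$ we obtain
$$|\lambda g_w-c_w|\le\tfrac12\quad(w\ne0),\qquad|\lambda g_0+\beta_0-c_*|\le\tfrac12.\tag{6}$$
The unit vector at the root has $\Omega$-norm one. Hence Eq. (3) gives $\lambda\delta\ge\lambda g_0\ge c_*-\delta$, that is, $\lambda\delta\ge3\nu$.

*Support.* Let $J=\{0\}$ in case (i) and $J=\mathrm A(u)$ in case (ii). For $w\notin J$, Eq. (6) gives $\lambda|g_w|\le2\nu+\frac12<\lambda\delta$. By Eqs. (2) and (3),
$$\delta\,\Omega(\beta_J)+\delta\sum_{w\notin J}|\beta_w|\ \le\ \delta^2=\langle g,\beta\rangle\ \le\ \delta\,\Omega(\beta_J)+\sum_{w\notin J}|g_w||\beta_w|.$$
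Thus $\beta$ vanishes outside $J$. It is nonzero because $\delta>0$.

*Value.* All correlations other than $c_u$ are at most $c_*$ in magnitude. For every $\beta'$, Eq. (5) therefore gives
$$P(0)-P(\beta')\le c_*\Omega(\beta')-\tfrac\lambda2\Omega(\beta')^2+c_u|\beta'_u|\le\Delta+c_u|\beta'_u|.\tag{7}$$
In case (i) the terms in $u$ are absent, which proves (i). In case (ii), optimizing over the coordinate $u$ alone gives
$$P(0)-\min P\ge\frac{c_u^2}{2(1+\lambda a^2)}\ge4\Delta.$$

*Coefficients.* By Eq. (7), $|\beta_u|\ge3\Delta/(2\nu\Lambda)$. Every group indexed by $J$ contains $u$, so the reduced objective on $J$ is differentiable at $\beta$. For $v\in J$ we get
$$|g_v|=\delta|\beta_v|\sum_{t\in\mathrm A(v)}\frac{d_t}{\|\beta_{\mathrm D(t)}\|}\le\frac{\delta a}{|\beta_u|}\,|\beta_v|.$$
By Eq. (6), $\lambda g_v\ge\frac12$ for $v\in J\setminus\{0\}$. At the root, either $\lambda g_0\ge\frac12$ or $\beta_0\ge\frac12$. So every $|\beta_v|$, $v\in J$, is bounded below by a positive constant. It is also at most $4\nu\Lambda/\lambda$. ∎

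### A.3 Encoding a formula

Consider a CNF formula with $N$ variables, $M=O(N)$ clauses and at most one satisfying assignment. After adding variables fixed by unit clauses, we may assume that $r$ divides $N$.

Split the variables into $r$ equal groups. Create one input coordinate $j$ for each assignment of each group, and let $\mathrm{gr}(j)$ be its group. Thus $p=r2^{N/r}$.

Call $w\in\{0,1\}^p$ a *transversal* if it has exactly one nonzero coordinate in each group. A transversal is a full assignment, and we write $h(w)$ for the number of clauses it violates.

**A polynomial that detects $h=0$.** Let $D=\lceil\sqrt{\Lambda M}\rceil$, let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and set
$$Q(h)=\frac{\mathcal T_D((M+1-h)/M)}{\mathcal T_D(1+1/M)}.$$
We have $Q(0)=1$. Since $\mathcal T_D(1+1/M)\ge1+D^2/M$, we also have $|Q(h)|\le1/\Lambda$ for $1\le h\le M$.

Newton's formula gives $Q(h)=\sum_{e\le D}\pi_e\binom he$, where $\pi_e$ is the $e$-th forward difference of $Q$ at zero. In particular, $|\pi_e|\le2^e$ for $e\le M$.

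For a set $T$ of clauses, let $z_{jT}=1$ if the partial assignment $j$ satisfies no clause of $T$, and $z_{jT}=0$ otherwise. Counting subsets of the violated clauses gives, for every transversal $w$,
$$\sum_{|T|\le D}\pi_{|T|}\prod_{j:w_j=1}z_{jT}=Q(h(w)).\tag{8}$$

**Observations.** Let $s\in(0,1]$ be a scale, chosen below. We specify inputs $x_i$ and numbers $\mu_i$, and put $y_i=n\mu_i$. Then $c_w=\nu_w\sum_i\mu_ix_i^w$.

The first family has one observation for each $T$ with $|T|\le D$ and each $\sigma\in\{-1,1\}^r$:
$$x=\big(s\,\sigma_{\mathrm{gr}(j)}\,z_{jT}\big)_{j\le p},\qquad\mu=\Lambda\,(2s)^{-r}\,\pi_{|T|}\,\sigma_1\cdots\sigma_r.$$
The sum over $\sigma$ cancels its contribution to $\sum_i\mu_ix_i^w$ unless $w$ has odd degree in every group. For $|w|\le r$ this leaves only the transversals. By Eq. (8), the contribution there is $\Lambda Q(h(w))$.

The second family has the $r+1$ inputs $(ls/r)(1,\dots,1)$, $l=0,\dots,r$. Its numbers $\mu_l$ solve the Vandermonde system
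$$\sum_l\mu_l=c_*,\qquad\sum_l\mu_l(l/r)^e=s^{-e}\quad(1\le e\le r),$$
so they are $O(s^{-r})$. This family contributes $c_*$ at $w=0$, and $1$ whenever $1\le|w|\le r$.

**Correlations.** Altogether $c_0=c_*$. For $1\le|w|\le r$,
$$c_w=\begin{cases}\nu_w\big(1+\Lambda Q(h(w))\big)&\text{if $w$ is a transversal,}\\ \nu_w&\text{otherwise.}\end{cases}$$

There are at most $(M+1)^D=2^{o(N)}$ sets $T$. Hence $n=2^{o(N)}$, and $\sum_i|\mu_i|\le Bs^{-r}$ for an integer $B=2^{o(N)}$ that does not depend on $s$.

Let $s$ be the largest reciprocal of an integer with
$$s\le\min\{\vartheta/q,\ 1/(Bq^{r+1})\}.$$
Then $|\Phi_w(x_i)|\le(qs)^{|w|}\le\vartheta$ for $w\ne0$. For $|w|>r$ we have $|c_w|\le Bs^{-r}(qs)^{r+1}\le1$.

An unsatisfiable formula therefore gives case (i) of Lemma 1. A satisfiable formula gives case (ii), with $u$ its unique satisfying assignment. The solution selects one kernel in the first case and $2^r\le R$ kernels in the second.

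**Normalization.** Divide the labels by $Y=nBs^{-r}=2^{o(N)}$, so that they lie in $[-1,1]$. This divides the solution by $Y$, and the values $P(0)$ and $\min P$ by $Y^2$. Since $P(0)$ is known, the accuracy
$$\varepsilon=\min\{1,\Delta/Y^2\}=2^{-o(N)}$$
suffices to distinguish the two cases. All entries have $\mathrm{poly}(N)$ bits, and the construction takes time $2^{N/r+o(N)}$.

### A.4 Proofs of Propositions 2 and 3

We use two published results.

- *Isolation* [14]. Randomized SETH implies the same statement for formulas promised to have at most one satisfying assignment.
- *Sparsification* [15]. For all $\ell$ and $\kappa'>0$, an $\ell$-CNF can be rewritten, in time $2^{\kappa'N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\kappa'N}$ $\ell$-CNFs on the same variables, each with $O_{\ell,\kappa'}(N)$ clauses.

Suppose that an algorithm as in Proposition 2 exists. We may take $\kappa\le1$. Given an $\ell$-CNF with at most one satisfying assignment, sparsify it with $\kappa'=\kappa/(2r)$. Each resulting formula again has at most one satisfying assignment.

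Encode each formula as in Section A.3 and run the algorithm, with $O(N)$ repetitions to reduce the error. By Lemma 1, all these instances satisfy both promises. The total time is
$$2^{\kappa'N+o(N)}\big(2^{N/r}+2^{(1-\kappa/r)N}\big)=O\big(2^{(1-\kappa/(3r))N}\big).$$
The exponent does not depend on $\ell$, which contradicts SETH. This proves Proposition 2.

Any smaller scale $s$ also satisfies the hypotheses of Lemma 1. Replacing $s$ by $\min\{s,1/p\}$ bounds the full kernel by $(1+p^{-2})^{qp}\le e^q$ and gives $\log(2/\varepsilon)=O(N)$. This proves the variant stated after Proposition 2.

For Proposition 3, suppose the running time is $O((pn/\varepsilon)^C)$ whenever one kernel is selected. Use the same reduction with an integer $r\ge\max\{2,C+1\}$, and interrupt the algorithm once it exceeds this time. An interruption implies that the formula is satisfiable. Otherwise, the returned value decides satisfiability. This gives the same contradiction, with $\kappa=1$. ∎

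## B Kernel-sum conditions

### B.1 Reduction to a single kernel

Let $\bar K=\sum_{w\in V}a_w^{-2}K_w$, and suppose that a kernel-sum condition holds.

A vector $g'$ supported on one vertex $w$ has $\Omega^*(g')\ge\|g'_w\|/a_w$. Hence $\max_lc_w^l\ge a_w^{-2}$ for every $w\notin J$. For $w\in J$, Eq. (3) gives $\|g_w\|\le a_w\delta$. Adding the $m$ inequalities of the condition and these $|J|$ bounds, we obtain
$$\alpha^\top\bar K\alpha\le(m+|J|)(\delta^2+\varepsilon/\lambda).\tag{9}$$
Eq. (3) also gives $\delta\le\Omega^*(g)$. It remains to bound $\alpha^\top\bar K\alpha$ from below.

### B.2 A dimension-free eigenvalue bound

The next lemma rules out strong cancellations, however close the inputs are to one another. Its proof borrows two ideas from population recovery: the separation of near and far points [16, 17], and the use of complex interpolation [18].

**Lemma 2.** *For each $\rho\in(0,1)$ there is a constant $C$ such that, for all $p$, all distinct $x_1,\dots,x_n\in\{-1,1\}^p$ and all $\alpha\in\mathbb R^n$,*
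$$E:=\sum_{i,i'}\alpha_i\alpha_{i'}\rho^{\,\mathrm{dist}(x_i,x_{i'})}\ge(2n)^{-C}\|\alpha\|_\infty^2,$$
*where $\mathrm{dist}$ is the Hamming distance.*

**Proof.** We may assume that $\alpha_1=1=\|\alpha\|_\infty$. Let $T_i$ be the set of coordinates where $x_i$ differs from $x_1$. Then
$$\mathrm{dist}(x_i,x_{i'})=|T_i|+|T_{i'}|-2|T_i\cap T_{i'}|.$$
Put $\sigma=\rho^{-2}-1$. Expanding $(1+\sigma)^{|T_i\cap T_{i'}|}$ over subsets gives
$$E=\sum_{S\subset\{1,\dots,p\}}\sigma^{|S|}e_S^2,\qquad e_S=\sum_{i:\,T_i\supset S}\alpha_i\rho^{|T_i|}.$$
The polynomial $F(z)=\sum_i\alpha_iz^{|T_i|}$ satisfies $F(0)=1$, because the inputs are distinct. It is bounded by $n$ on the unit disc, and
$$F(\rho(1+t))=\sum_St^{|S|}e_S.$$

*A point where $F$ is not small.* The automorphism $\psi(z)=(z+\rho)/(1+\rho z)$ of the disc maps $-\rho$ to $0$ and $0$ to $\rho$. Choose $\rho_0\in(0,\rho)$ such that $|\psi(z)-\rho|\le(1-\rho)/2$ for $|z|\le\rho_0$.

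Apply Hadamard's three-circle theorem to $F\circ\psi$ with radii $\rho_0<\rho<1$. It gives
$$1\le\Big(\max_{|z|=\rho_0}|F(\psi(z))|\Big)^{\theta}n^{1-\theta},\qquad\theta=\frac{\log\rho}{\log\rho_0}.$$
So there is a complex $t$ with $|t|\le t_0:=(1-\rho)/(2\rho)$ and $|F(\rho(1+t))|\ge n^{-1/\theta}$.

*Discarding far points.* Choose $L=O(\log2n)$ such that $n\big(\frac{1+\rho}2\big)^L\le\frac12n^{-1/\theta}$. Let $\mathcal S$ be the family of sets contained in some $T_i$ with $|T_i|\le L$.

For $S\notin\mathcal S$, only indices with $|T_i|>L$ contribute to $e_S$. Therefore
$$\sum_{S\notin\mathcal S}|t|^{|S|}|e_S|\le\sum_{i:\,|T_i|>L}\big(\rho(1+t_0)\big)^{|T_i|}\le\tfrac12n^{-1/\theta}.$$
By the Cauchy–Schwarz inequality,
$$\tfrac14n^{-2/\theta}\le\Big|\sum_{S\in\mathcal S}t^{|S|}e_S\Big|^2\le E\sum_{S\in\mathcal S}(t_0^2/\sigma)^{|S|}\le E\cdot n\,(1+t_0^2/\sigma)^L.$$
The factor multiplying $E$ on the right is $(2n)^{O(1)}$. ∎

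### B.3 Proof of Proposition 4

Let $\gamma=(1+b)^{-2}$. Since $a_w=(1+b)^{|w|}$,
$$\bar K_{ii'}=\prod_j(1+\gamma x_{ij}x_{i'j})=(1+\gamma)^p\rho^{\,\mathrm{dist}(x_i,x_{i'})},\qquad\rho=\frac{1-\gamma}{1+\gamma}.$$
Lemma 2 gives $\alpha^\top\bar K\alpha\ge(1+\gamma)^p(2n)^{-C}\|\alpha\|_\infty^2$.

Next, Eq. (2) gives $\delta\le\Omega^*(g)\le\|g\|_\infty\le n\|\alpha\|_\infty$. Every prediction is at most $\|\beta\|_1\le\delta$ in magnitude. Hence
$$1=\|y\|_\infty\le(1+\lambda)\,n\|\alpha\|_\infty.$$
The assumption on $\varepsilon$ implies $\varepsilon/\lambda\le4/(1+\lambda)^2$. Thus $\delta^2+\varepsilon/\lambda\le5n^2\|\alpha\|_\infty^2$, and $\alpha\neq0$. Eq. (9) gives the result, after increasing $C$. ∎

### B.4 Proof of Proposition 5

*One coordinate.* Let $\omega$ be the norm $\Omega$ for $p=1$, and let $\bar k=\sum_lk_l/a_l^2$. The Cauchy–Schwarz and triangle inequalities give
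$$\frac{\langle\phi(x),\beta\rangle}{\bar k(x,x)^{1/2}}\le\Big(\sum_la_l^2\|\beta_l\|^2\Big)^{1/2}=\Big\|\sum_ld_l\beta_{\mathrm D(l)}\Big\|\le\omega(\beta).$$
Hence $\tau(x):=\omega^*(\phi(x))^2/\bar k(x,x)\le1$.

For $\beta\ne0$, equality in the first step requires $\beta$ to have the same nonzero blocks as $\phi(x)$. Equality in the last step requires the vectors $\beta_{\mathrm D(l)}$ to be collinear, so that $\beta$ has only one nonzero block. The supremum defining $\omega^*(\phi(x))$ is attained, since each $\beta_l$ may be taken in the span of $\phi_l(x)$. Assumption (b) therefore gives $\mathbb E\,\tau(X)<1$.

By (c), there is then a $\chi>1$ with
$$\mathbb E\,\tau(X)\le\chi^{-2},\qquad\mathbb E\frac{|\bar k(X,X')|}{\bar k(X,X)^{1/2}\,\bar k(X',X')^{1/2}}\le\chi^{-2}.$$

*Products.* The dual ball of a sum of seminorms is the sum of their dual balls. Thus $\Omega^*(g')\le t$ if and only if $g'=\sum_vd_vg^v$, with $g^v$ supported on $\mathrm D(v)$ and $\|g^v\|\le t$.

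The sets $\mathrm D(v)$ and the numbers $d_v$ and $a_v$ all factor over coordinates. In particular, $\bar K_{ii'}=\prod_j\bar k(x_{ij},x_{i'j})$. Taking tensor products of the one-dimensional decompositions gives
$$\Omega^*(\Phi(x_i))^2\le\prod_j\omega^*(\phi(x_{ij}))^2=\bar K_{ii}\prod_j\tau(x_{ij}).$$

*Conclusion.* By independence and Markov's inequality, with probability at least $1-n^2\chi^{-p}$ we have, for all $i$ and all $i'\neq i$,
$$\prod_j\tau(x_{ij})\le\chi^{-p},\qquad|\bar K_{ii'}|\le\chi^{-p}(\bar K_{ii}\bar K_{i'i'})^{1/2}.$$
We may assume $n\chi^{-p}\le\frac12$, since otherwise the claim is empty. Then, for every $\alpha$,
$$\alpha^\top\bar K\alpha\ge\tfrac12\sum_i\alpha_i^2\bar K_{ii},\qquad\delta^2\le\Omega^*(g)^2\le n\chi^{-p}\sum_i\alpha_i^2\bar K_{ii}.$$
Since $0<\varepsilon\le\lambda\delta^2$, we have $\delta>0$ and $\delta^2+\varepsilon/\lambda\le2\delta^2$. Eq. (9) now gives $m+|J|\ge\chi^p/(4n)$. ∎

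## C Set of weights

We prove Proposition 6. The map $\eta\mapsto\zeta(\eta)$ is continuous and homogeneous of degree one, and $\zeta>0$ exactly when $\eta>0$. So $Z$ is the closure of its subset $Z_+$ of positive vectors.

**Sufficiency.** We extend the computation for trees in [1]. Let $w$ be a vertex that is not a source. Let $U$ be the set of maximal elements of $\mathrm A(w)\setminus\{w\}$, that is, those closest to $w$.

The sets $\mathrm A(u)$, $u\in U$, cover $\mathrm A(w)\setminus\{w\}$. They are disjoint: a common element $v$ would put two incomparable vertices in $\mathrm D(v)\cap\mathrm A(w)$. Hence
$$\zeta_w^{-1}=\eta_w^{-1}+h_w(\zeta)^{-1},\qquad h_w(\zeta)=\Big(\sum_{u\in U}\zeta_u^{-1}\Big)^{-1},$$
and $h_w$ is concave. It follows that $Z_+$ consists of the positive vectors with $\zeta_w<h_w(\zeta)$ at all non-sources and
$$\sum_{w\in V}d_w^2\zeta_w+\sum_{w\text{ not a source}}\frac{d_w^2\zeta_w^2}{h_w(\zeta)-\zeta_w}\le1.$$
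The function $(z,t)\mapsto z^2/t$ is convex and nonincreasing in $t>0$, and each denominator is concave. Thus $Z_+$ is convex, and so is $Z$.

**Necessity.** Choose a set $\mathrm D(v)\cap\mathrm A(w)$ that is not totally ordered and has as few elements as possible. Put $W=\mathrm A(w)\setminus\{w\}$. Define $(\theta_t)_{t\in W}$ by the triangular system
$$\sum_{t\in W\cap\mathrm D(u)}\theta_t=1\qquad(u\in W).$$
Exchanging sums shows that every $\zeta\in Z_+$ satisfies
$$\zeta_w<\Big(\sum_{u\in W}\eta_u^{-1}\Big)^{-1}=\Big(\sum_{t\in W}\theta_t\zeta_t^{-1}\Big)^{-1}=:h(\zeta_W).\tag{10}$$

Let $u$ lie strictly between $v$ and $w$. By minimality, $\mathrm D(u)\cap\mathrm A(w)$ is totally ordered. So $\theta_u=1$ if $u$ is maximal in $W$, and $\theta_u=0$ otherwise.

At least two such vertices are maximal. Indeed, if $u$ were the only one, then $\mathrm D(v)\cap\mathrm A(w)$ would equal $(\mathrm D(v)\cap\mathrm A(u))\cup\{w\}$, which is totally ordered by minimality. Hence $\theta_v\le-1$.

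Start from any positive $\eta_W$ and vary only the coordinate $z=\zeta_v$ of $\zeta_W$. Small variations remain images of positive vectors, because the reciprocals of $\zeta_W$ and $\eta_W$ are related by an invertible linear map. Along this line,
$$h=\frac1{B-|\theta_v|/z}=\frac1B+\frac{|\theta_v|}{B(Bz-|\theta_v|)}$$
for a constant $B$ with $Bz>|\theta_v|$. This function of $z$ is strictly convex. So there are two points $\zeta_W^\pm$ on the line at which the average of $h$ exceeds its value at their midpoint.

Taking $\eta_w^\pm$ large makes $\zeta_w^\pm$ arbitrarily close to $h(\zeta^\pm_W)$. Give the remaining coordinates of $\eta^\pm$ any positive values, and multiply both vectors by a common small factor so that $\zeta^\pm\in Z_+$. Their midpoint is positive and violates Eq. (10), so it is not in $Z$. ∎

## References

[1] F. Bach. Exploring large feature spaces with hierarchical multiple kernel learning. *NIPS*, 2008. arXiv:0809.1493.

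[2] F. Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

[3] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Structured sparsity through convex optimization. *Statistical Science*, 27, 2012.

[4] P. Jawanpuria, J. S. Nath, and G. Ramakrishnan. Generalized hierarchical kernel learning. *JMLR*, 16:617–652, 2015.

[5] X. Song, Z. Cai, and L. Zhao. Rethinking optimization methods for hierarchical feature selection. arXiv:2611.08991, 2026.

[6] A. Gupte and V. Vaikuntanathan. The fine-grained hardness of sparse linear regression. arXiv:2106.03131, 2021.

[7] A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NIPS*, 2017.

[8] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

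[9] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62, 2015.

[10] T. Ahle, R. Pagh, I. Razenshteyn, and F. Silvestri. On the complexity of inner product similarity join. *PODS*, 2016.

[11] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 66, 2019.

[12] A. Chkifa, N. Dexter, H. Tran, and C. Webster. Polynomial approximation via compressed sensing of high-dimensional functions on lower sets. *Mathematics of Computation*, 87, 2018.

[13] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31, 2003.

[14] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *JCSS*, 74, 2008.

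[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

[16] S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*, 2015.

[17] A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016.

[18] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
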